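# Minimal independence conditions for the simplifying assumption in high-dimensional vine copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurz and Spanhel showed that the simplifying assumption for a $d$-dimensional vine copula is equivalent to $(d-1)(d-2)/2$ independence conditions on partial probability integral transforms. We prove that $\lfloor (d-1)/2\rfloor$ of these conditions suffice, for every regular vine and every absolutely continuous copula. Their mutual informations add up exactly to the Kullback–Leibler divergence between the copula and its partial vine copula. For positive densities we determine all sufficient sets of conditions. The number $\lfloor (d-1)/2\rfloor$ is optimal, even if the partial vine copula is a known Gaussian copula. For a generic smooth partial vine copula a single condition suffices, but no reduction below $\lfloor (d-1)/2\rfloor$ is stable. As an application we obtain a permutation test with a finite-sample bound on its level that is consistent against every violation of the assumption.

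## 1. Introduction

Vine copulas (Joe, 1996; Bedford and Cooke, 2002; Aas et al., 2009) build a multivariate copula from bivariate conditional copulas. Most applications impose the simplifying assumption, under which these building blocks do not change with the conditioning values (Hobæk Haff et al., 2010). Its consequences are studied by Spanhel and Kurz (2019) and Mroz et al. (2021), and Nagler (2025) gives a review. Tests for one conditional copula are due to Acar et al. (2013), Gijbels et al. (2017) and Derumigny and Fermanian (2017), among others.

For an entire vine, the basic result is Theorem 1 of Kurz and Spanhel (2022). It attaches to each edge above the first tree the hypothesis that two partial probability integral transforms are jointly independent of the conditioning variables. The simplifying assumption holds if and only if all $(d-1)(d-2)/2$ hypotheses hold, and Kurz and Spanhel test them with a Bonferroni correction. The measures of non-simplifyingness of Derumigny (2025) also aggregate over all these edges. We know of no characterization that uses fewer.

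We show that most of the hypotheses are redundant and determine which ones are needed.

1. One edge in every second tree is enough. The resulting $\lfloor (d-1)/2\rfloor$ hypotheses give an exact decomposition of the Kullback–Leibler divergence from the partial vine copula (Theorem 1).
2. For positive densities, a set of hypotheses implies the simplifying assumption if and only if it has a simple covering property. No such set has fewer than $\lfloor (d-1)/2\rfloor$ elements (Theorem 2). This lower bound also holds at every fixed Gaussian partial vine copula (Proposition 1).
3. For a dense $G_\delta$ set of smooth partial vine copulas, the single hypothesis in the last tree is enough (Theorem 3). However, only covering sets control the distance from the partial vine copula (Theorem 4).

Theorem 1 rests on a two-variables-at-a-time form of the transform of Rosenblatt (1952), whose usual form was proposed for goodness-of-fit tests of vines by Aas et al. (2009). Other borrowed ideas are credited where they are used.

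Section 2 introduces the partial vine copula and the reduced characterization. Section 3 classifies the sufficient sets of hypotheses, and Section 4 treats generic and stable sufficiency. A testing procedure is given in Section 5, and Section 6 concludes.

Throughout, $d\ge3$ and $[d]=\{1,\dots,d\}$. All copulas are absolutely continuous. They are identified with probability measures on the unit cube, whose coordinate vector is $U$. We write $P_A$ for the margin of $P$ on $A\subset[d]$ and $\perp$ for independence. The symbols $\mathrm{KL}$, $\mathrm{TV}$ and $I(\cdot\,;\cdot)$ denote Kullback–Leibler divergence, total variation distance (half the $L^1$ distance) and mutual information. The proofs are collected in the Appendix.

## 2. The partial vine copula and a reduced stochastic interpretation of the simplifying assumption

We first recall the objects involved and then state the main result.

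**Definition 1 (R-vine).** An R-vine on $[d]$ is a sequence of trees $T_j=(N_j,E_j)$, $j=1,\dots,d-1$, with $N_1=[d]$ and $N_j=E_{j-1}$. For $j\ge2$, adjacent nodes of $T_j$ must share a node of $T_{j-1}$. Complete unions are defined by $\mathcal U_a=\{a\}$ for $a\in N_1$ and $\mathcal U_e=\mathcal U_a\cup\mathcal U_b$ for an edge $e=\{a,b\}$. The conditioning set of $e$ is $D_e=\mathcal U_a\cap\mathcal U_b$. We put $\mathcal E_l=\bigcup_{j\ge l}E_j$.

An arbitrary R-vine is fixed from now on. We use two standard facts (Bedford and Cooke, 2002; Kurowicka and Cooke, 2006). First, for $e=\{a,b\}\in E_j$ one has $|D_e|=j-1$, $\mathcal U_a=D_e\cup\{h_e\}$ and $\mathcal U_b=D_e\cup\{i_e\}$, where $h_e,i_e\notin D_e$ are called the conditioned variables. Second, each pair of variables is the conditioned pair of exactly one edge.

For $j\ge2$, counting elements shows that $D_e$ is the complete union of the node shared by $a$ and $b$. Let $\mathcal A$ consist of the empty set and all complete unions, including the singletons. Then
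$$
\mathcal U_e\setminus\{h_e\},\quad \mathcal U_e\setminus\{i_e\},\quad D_e\ \in\ \mathcal A\qquad(e\in\mathcal E_1).\tag{2.1}
$$

**Assumption 1 (The simplifying assumption).** For each $e\in\mathcal E_2$, the conditional copula of $(U_{h_e},U_{i_e})$ given $U_{D_e}$ is almost surely constant.

Equivalently, the pair of conditional probability integral transforms (CPITs) $F_{l|D_e}(U_l|U_{D_e})$, $l=h_e,i_e$, is independent of $U_{D_e}$ for each $e\in\mathcal E_2$.

**Definition 2 (Simplified vine copula).** Assign a pair-copula $C_e$ with density $c_e$ to each edge. Define functions $w_e=(w_e^{h_e},w_e^{i_e})$ of $u_{\mathcal U_e}$ as follows. In the first tree, $w_e^l=u_l$. In higher trees, let $f$ be the node of $e$ with $\mathcal U_f=D_e\cup\{l\}$. Then $w_e^l$ is the conditional cdf under $C_f$ of the coordinate $l$ given the other coordinate, evaluated at $w_f$. The simplified vine copula (SVC) $Q$ has density $q=\prod_{e\in\mathcal E_1}c_e(w_e)$.

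Write $W_e=w_e(U)$. The basic properties of this construction (Joe, 1996; Bedford and Cooke, 2001) are that $w_e^l$ is the conditional cdf of $U_l$ given $U_{D_e}$ under $Q$, and that
$$
W_e\sim C_e\quad\text{and}\quad W_e\perp U_{D_e}\qquad\text{under }Q.\tag{2.2}
$$
A copula satisfies Assumption 1 if and only if it is an SVC.

**Definition 3 (Partial vine copula – Spanhel and Kurz, 2019).** Let $P$ be a copula. Proceeding tree by tree, let $C_e$ be the law of $W_e$ under $P$. The resulting SVC is the partial vine copula (PVC) of $P$. The components of $W_e$ are the partial probability integral transforms (PPITs).

By induction over the trees, an SVC $Q$ with pair-copulas $C_e$ and transforms $w_e$ is the PVC of $P$ if and only if
$$
w_e(U)\sim C_e\quad\text{under }P\text{ for all }e\in\mathcal E_1.\tag{2.3}
$$
In particular, $P$ satisfies Assumption 1 if and only if it equals its PVC.

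For $e\in\mathcal E_2$, Kurz and Spanhel (2022) consider the hypothesis
$$
H_e:\quad W_e\perp U_{D_e}\quad\text{under }P.
$$
We measure its failure by $I_e=I(W_e;U_{D_e})$ and by $\beta_e$, the total variation distance between the law of $(W_e,U_{D_e})$ and the product of the laws of $W_e$ and $U_{D_e}$. Both are computed under $P$.

**Definition 4 (Spine).** Let $m=\lfloor(d-1)/2\rfloor$. Let $e_1$ be the edge of the last tree, and let $e_{k+1}$ be the node shared by the two endpoints of $e_k$, so that $\mathcal U_{e_{k+1}}=D_{e_k}$. The spine is $\{e_1,\dots,e_m\}\subset\mathcal E_2$. Its blocks are
$$
Z_k=W_{e_k}\quad(k=1,\dots,m),\qquad Z_{m+1}=U_{D_{e_m}}.
$$

The last block has $d-2m\in\{1,2\}$ components. In a D-vine, $e_k$ is the edge with conditioned pair $\{k,d+1-k\}$.

**Theorem 1 (Reduced stochastic interpretation of the simplifying assumption).** *Let $P$ be a copula with PVC $Q$. The following statements are equivalent.*

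*(i) $P$ satisfies the simplifying assumption.*

*(ii) $H_e$ holds for all $e\in\mathcal E_2$.*

*(iii) $H_{e_1},\dots,H_{e_m}$ hold.*

*(iv) $Z_1,\dots,Z_{m+1}$ are mutually independent under $P$.*

*Whether or not these statements hold, we have, with values in $[0,\infty]$,*
$$
\max_{e\in\mathcal E_2}I_e\ \le\ \mathrm{KL}(P\|Q)\ =\ \sum_{k=1}^m I_{e_k},\tag{2.4}
$$
$$
\tfrac12\max_{e\in\mathcal E_2}\beta_e\ \le\ \mathrm{TV}(P,Q)\ \le\ \sum_{k=1}^m\beta_{e_k}.\tag{2.5}
$$

The equivalence of (i) and (ii) is due to Kurz and Spanhel (2022). Statement (iii) replaces their 55 hypotheses by 5 when $d=12$, and their 4851 hypotheses by 49 when $d=100$. Neither smoothness nor positivity of the density is required. By (2.4), the reduction also has a quantitative form: the mutual information at any omitted edge is at most the total along the spine.

The next example shows how a violation in a low tree reaches the spine.

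**Example 1.** Take the D-vine with $d=4$ and the density $1+\frac12(1-2u_1)(1-2u_2)(1-2u_3)$. The only conditional copula that varies is $C_{13;2}$, which is not on the spine. The coordinates are pairwise independent, so the PVC is the product copula and the PPITs are the coordinates themselves. The only spine hypothesis is $(U_1,U_4)\perp(U_2,U_3)$. It fails because $U_1$ depends on $(U_2,U_3)$.

## 3. Sufficient sets of hypotheses

Call $S\subset\mathcal E_2$ *sufficient* if the simplifying assumption holds for every copula that has an almost everywhere positive density and satisfies $H_e$ for all $e\in S$.

**Definition 5 (Cover).** An edge $e$ covers an edge $f$ if $\mathcal U_f\subset\mathcal U_e$ and $\mathcal U_f\not\subset D_e$. A set $S\subset\mathcal E_2$ is a cover if each $f\in\mathcal E_2$ is covered by some $e\in S$.

**Theorem 2 (Classification and optimality).**

*(i) A set $S\subset\mathcal E_2$ is sufficient if and only if it is a cover.*

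*(ii) The spine is a cover, and every cover has at least $m$ elements. For even $d$, the spine is the only cover with $m$ elements.*

*(iii) For each $f\in\mathcal E_2$ there is a copula with a positive polynomial density whose conditional copula varies at $f$ and at no other edge.*

For instance, in the five-dimensional D-vine a set is sufficient exactly when it contains $15;234$ and at least one of $24;3$, $14;23$ and $25;34$.

Part (iii) says that no condition can be removed from the characterization by CPITs. Thus the two interpretations in Theorem 1 of Kurz and Spanhel (2022), although equivalent, require quadratically and linearly many conditions, respectively.

The counterexamples behind Theorem 2 have the product copula as their PVC. One may ask whether fewer hypotheses suffice for other PVCs. Call $S$ *sufficient at* an SVC $Q$ if $Q$ is the only copula with PVC $Q$ that satisfies $H_e$ for all $e\in S$. By Theorem 1, the spine is sufficient at every $Q$.

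**Proposition 1 (Gaussian partial vine copulas).** *Let $Q$ be a Gaussian copula with a nonsingular correlation matrix. No set with fewer than $m$ elements is sufficient at $Q$.*

The proof adapts the classical construction of functions that are invisible in finitely many X-ray directions (see Smith et al., 1977).

## 4. Generic and stable sufficiency

The Gaussian case turns out to be atypical. Fix $\nu\in\{0,1,\dots,\infty\}$. Let $\mathcal C^\nu$ be the set of strictly positive bivariate copula densities in $C^\nu([0,1]^2)$, with the $C^\nu$ topology. Each element of $(\mathcal C^\nu)^{\mathcal E_1}$ defines an SVC.

**Theorem 3 (Generically, one hypothesis suffices).** *There is a dense $G_\delta$ set $\mathcal G\subset(\mathcal C^\nu)^{\mathcal E_1}$ with the following property. If the tuple of pair-copula densities of $Q$ lies in $\mathcal G$, then $S$ is sufficient at $Q$ if and only if $e_1\in S$. In particular, a copula with PVC $Q$ satisfies the simplifying assumption if and only if $W_{e_1}\perp U_{D_{e_1}}$.*

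Only the PVC is assumed to be smooth. The copula itself may have any density. The proof shows that a certain conditional expectation operator is injective. Generic injectivity of such operators is a theme of the literature on instrumental variables (Andrews, 2011). Here, however, the kernel is a composition of bivariate functions and can only be perturbed within that class.

Theorem 3 concerns exact independence. For testing, one also wants approximate independence to imply an approximately simplified copula. For this purpose the covering condition is again necessary.

**Theorem 4 (Stable sufficiency).** *Let $Q$ be an SVC with $\kappa^{-1}\le q\le\kappa$, and let $S\subset\mathcal E_2$.*

*(i) If $S$ is a cover, there is a constant $K=K(d,\kappa)$ such that every copula $P$ with PVC $Q$ satisfies $\mathrm{TV}(P,Q)\le K\sum_{e\in S}\beta_e$.*

*(ii) If $S$ is not a cover, there are $\delta=\delta(d,\kappa)>0$ and copulas $P_N$ with positive densities and PVC equal to $Q$ such that*
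$$
\mathrm{TV}(P_N,Q)\to\delta\qquad\text{and}\qquad\sum_{e\in S}\beta_e(P_N)\to0 .
$$

Theorem 4 applies to every $Q$ in Theorem 3. At these PVCs, one hypothesis characterizes the simplifying assumption, and exactly $m$ are needed for a stable characterization.

## 5. A procedure for testing the simplifying assumption along the spine

In Example 1 the conditional correlation of $U_1$ and $U_4$ is zero. The constant conditional correlation statistic of Kurz and Spanhel (2022) should therefore not be used on the spine alone. The statistic must also react to dependence between a single PPIT and the conditioning variables. Permutation tests allow any statistic, and the nesting of the spine makes their p-values independent.

Let $X$ have an absolutely continuous distribution $F$ with copula $P$. From a training sample, construct by any method measurable maps $\hat w_k:\mathbb R^{\mathcal U_{e_k}}\to[0,1]^2$, and let $\hat Z_k=\hat w_k(X_{\mathcal U_{e_k}})$ be the estimate of $Z_k$. Let $X^1,\dots,X^n$ be independent copies of $X$ that are independent of the training sample.

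Let $\Theta_k$ be any statistic of $(\hat Z_k^j,X^j_{D_{e_k}})_{j\le n}$. Denote by $\Theta_k^\pi$ its value after the $\hat Z_k^j$ are permuted by $\pi$. With auxiliary independent uniform variables $\xi_k$, put
$$
p_k=\frac1{n!}\sum_\pi\Big(\mathbf 1\{\Theta_k^\pi>\Theta_k\}+\xi_k\mathbf 1\{\Theta_k^\pi=\Theta_k\}\Big).
$$
For $\alpha\in(0,1)$, reject the simplifying assumption if $\min_{k\le m}p_k\le1-(1-\alpha)^{1/m}$.

**Proposition 2 (Level and consistency).** *In (i) and (ii), condition on the training sample and put $\hat I_k=I(\hat Z_k;X_{D_{e_k}})$.*

*(i) For all $n$, $d$ and $J\subset[m]$,*
$$
\mathrm{KL}\big(\mathrm{Law}((p_k)_{k\in J})\,\big\|\,\mathrm{Unif}[0,1]^J\big)\le n\sum_{k\in J}\hat I_k .
$$
*Hence the rejection probability differs from $\alpha$ by at most $(\frac n2\sum_{k\le m}\hat I_k)^{1/2}$.*

*(ii) If the $\hat w_k$ are the transforms of a fitted distribution $\hat F$ with absolutely continuous margins and an SVC, then $\sum_{k\le m}\hat I_k\le\mathrm{KL}(F\|\hat F)$.*

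*(iii) Fix $F$, let $n\to\infty$, and suppose that $\hat Z_k-Z_k\to0$ in probability for all $k$. With $\mathbb P_n$ the empirical measure of the test sample, take*
$$
\Theta_k=\sup_{z,x}\big|\mathbb P_n(\hat Z_k\le z,X_{D_{e_k}}\le x)-\mathbb P_n(\hat Z_k\le z)\,\mathbb P_n(X_{D_{e_k}}\le x)\big|.
$$
*If $P$ violates the simplifying assumption, the rejection probability tends to one.*

With known PPITs, the p-values of the true spine hypotheses are exactly independent and uniform, even if the other hypotheses are false. With estimated PPITs as in (ii), the test has asymptotic size $\alpha$ whenever $n\,\mathrm{KL}(F\|\hat F)\to0$ in probability, and $d$ may grow with $n$. Part (i) also covers statistics that search over partitions, without a penalty.

Sample splitting with randomization was used for a single conditional copula by Levi and Craiu (2019). The level bound is in the spirit of Berrett et al. (2020). It will usually require a test sample much smaller than the training sample, so we do not claim better local power than full-sample procedures.

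## 6. Conclusion

The simplifying assumption is equivalent to $\lfloor(d-1)/2\rfloor$ independence conditions on PPITs, and these conditions account for the whole Kullback–Leibler divergence from the PVC. The number is optimal in the worst case and at every Gaussian PVC. Generically it drops to one, but then stability is lost for $d\ge5$. We have not studied the finite-sample power of the test along the spine, and its calibration without sample splitting is left for future work.

## Appendix

### A.1. Proof of Theorem 1

We need two lemmas. The lattice structure of $\mathcal A$ is known (see Tran et al., 2026), and we prove the part that we use.

**Lemma 1.** *(a) If $B\in\mathcal A$ contains $h_e$ and $i_e$, then $\mathcal U_e\subset B$. (b) Distinct edges have distinct complete unions. (c) $\mathcal A$ is closed under intersection.*

*Proof.* (a) Take a minimal member $\mathcal U_f$ of $\mathcal A$ with $\{h_e,i_e\}\subset\mathcal U_f\subset B$. By (2.1) and minimality, $\{h_f,i_f\}=\{h_e,i_e\}$. Hence $f=e$.

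(b) If $\mathcal U_e=\mathcal U_f$, neither $\mathcal U_f\setminus\{h_f\}$ nor $\mathcal U_f\setminus\{i_f\}$ contains $\mathcal U_e$. By (a), the conditioned pairs agree.

(c) Let $A,B\in\mathcal A$ and use induction on $|A|$. The claim is clear if $|A|\le1$ or $A\subset B$. Otherwise $A=\mathcal U_e$, and by (a) one of $h_e,i_e$ is not in $B$. Removing it from $A$ gives a smaller member of $\mathcal A$ with the same intersection with $B$. ∎

**Lemma 2.** *The pair-copulas of the PVC $Q$ of $P$ have densities, and $P\ll Q$. Put $L=dP/dQ$ and $L_A=\mathbb E_Q[L\mid U_A]$. Then $L_A=1$ for $A\in\mathcal A$ with $|A|\le2$. For $e\in\mathcal E_2$,*
$$
\mathrm{KL}(P_{\mathcal U_e}\|Q_{\mathcal U_e})=\mathrm{KL}(P_{D_e}\|Q_{D_e})+I_e,\qquad
\beta_e=\tfrac12\mathbb E_Q|L_{\mathcal U_e}-L_{D_e}|.\tag{A.1}
$$
*In particular, $H_e$ holds if and only if $L_{\mathcal U_e}=L_{D_e}$ $Q$-almost surely.*

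*Proof.* Suppose that the pair-copulas below tree $j$ have densities $c_f$. Since $c_f$ is the density of $W_f$ under $P$, we have $c_f(W_f)>0$ $P$-almost surely. Let $R$ be the SVC with these pair-copulas and with product copulas from tree $j$ on. Its density is positive $P$-almost surely, so $P\ll R$.

For $e\in E_j$, the pair $W_e$ is uniform on the square under $R$. It therefore has a density under $P$. Its margins under $P$ are uniform, because each component is a coordinate of $U$ or the CPIT of one component of some $W_f$ given the other. This completes the induction. After the last tree, the same positivity argument gives $P\ll Q$. The claim for $|A|\le2$ holds because $P$ and $Q$ have the same univariate and first-tree margins.

Now fix $e\in\mathcal E_2$, and let $\tilde P$ have density $L_{D_e}$ with respect to $Q_{\mathcal U_e}$. By (2.2), under $\tilde P$ the vectors $W_e$ and $U_{D_e}$ are independent, with laws $C_e$ and $P_{D_e}$. By (2.3), these are also their laws under $P$. Thus the map
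$$
u_{\mathcal U_e}\mapsto(w_e,u_{D_e})\tag{A.2}
$$
sends $P_{\mathcal U_e}$ to the joint law of $(W_e,U_{D_e})$ under $P$, and it sends $\tilde P$ to the product of the two marginal laws.

The conditional quantile functions of $Q$ give a measurable left inverse of (A.2), $Q$-almost surely. Both $P_{\mathcal U_e}$ and $\tilde P$ are dominated by $Q_{\mathcal U_e}$. Therefore
$$
I_e=\mathrm{KL}(P_{\mathcal U_e}\|\tilde P),\qquad\beta_e=\mathrm{TV}(P_{\mathcal U_e},\tilde P).
$$
The second identity in (A.1) follows. The first is the chain rule for relative entropy, since $\tilde P$ combines the margin $P_{D_e}$ with the conditional law of $(U_{h_e},U_{i_e})$ under $Q$. ∎

We now prove the theorem. We have $\mathcal U_{e_1}=[d]$, $D_{e_k}=\mathcal U_{e_{k+1}}$ for $k<m$, and $L_{D_{e_m}}=1$. Repeated substitution of (A.1) gives the equality in (2.4). Similarly,
$$
L-1=\sum_{k=1}^m\big(L_{\mathcal U_{e_k}}-L_{D_{e_k}}\big)
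$$
gives the upper bound in (2.5). The lower bounds follow from (A.1), the triangle inequality, and the fact that passing to margins increases neither $\mathrm{KL}$ nor $\mathrm{TV}$.

Statement (i) means $P=Q$, so (2.4) shows that (i), (ii) and (iii) are equivalent. By the left inverses of (A.2), the vectors $U_{D_{e_k}}$ and $(Z_{k+1},\dots,Z_{m+1})$ are $P$-almost surely functions of each other. Hence (iii) says that $Z_k\perp(Z_{k+1},\dots,Z_{m+1})$ for all $k\le m$, which is (iv). ∎

### A.2. Proof of Theorem 2

*Proof of (ii).* Given $f\in\mathcal E_2$, take the largest $k$ with $\mathcal U_f\subset\mathcal U_{e_k}$. Then $e_k$ covers $f$, so the spine is a cover.

Let $S$ be any cover and put $A_0=[d]$. As long as $|A_j|\ge3$, choose $b_j\in S$ and define $A_{j+1}$ so that
$$
A_j\subset\mathcal U_{b_j},\qquad A_j\not\subset D_{b_j},\qquad A_{j+1}=A_j\cap D_{b_j}.\tag{A.3}
$$
This is possible because $A_j\in\mathcal A$ by Lemma 1(c). Each step removes one or two elements. The $b_j$ are distinct, because all later sets lie in $D_{b_j}$. The chain ends with at most two elements, so $|S|\ge\lceil(d-2)/2\rceil=m$.

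If $d$ is even and $|S|=m$, every step removes both $h_{b_j}$ and $i_{b_j}$. Lemma 1(a) then gives $A_j=\mathcal U_{b_j}$, and Lemma 1(b) gives $b_j=e_{j+1}$ inductively.

*Proof of (i).* Let $S$ be a cover, and let $P$ have a positive density and satisfy $H_e$ for $e\in S$. Since $P\ll Q$, the measure $Q$ is equivalent to Lebesgue measure. We show that $L=L_{A_j}$ along the chain (A.3). This holds for $j=0$. If it holds for $j$, then $L=L_{\mathcal U_{b_j}}=L_{D_{b_j}}$ by Lemma 2.

The next step is the usual argument for the intersection property of conditional independence (Lauritzen, 1996). Let $\Pi_A$ integrate out the coordinates outside $A$ with respect to Lebesgue measure, so that $\Pi_A\Pi_B=\Pi_{A\cap B}$. The bounded function $\arctan L$ is fixed by $\Pi_{A_j}$ and by $\Pi_{D_{b_j}}$, hence by $\Pi_{A_{j+1}}$. Thus $L=L_{A_{j+1}}$. At the end of the chain, Lemma 2 gives $L=1$.

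Conversely, suppose that no edge of $S$ covers $f\in\mathcal E_2$. Let $P$ have density
$$
1+\tfrac12\prod_{a\in\mathcal U_f}(1-2u_a).\tag{A.4}
$$
Since $|\mathcal U_f|\ge3$, the coordinates are uniform and pairwise independent. By (2.3), the PVC is the product copula, so $P$ violates the simplifying assumption. Here $L_B=L$ if $\mathcal U_f\subset B$, and $L_B=1$ otherwise. For $e\in S$, either $\mathcal U_f\subset D_e$ or $\mathcal U_f\not\subset\mathcal U_e$. In both cases $L_{\mathcal U_e}=L_{D_e}$, so $H_e$ holds.

*Proof of (iii).* Use (A.4) and let $e\ne f$. If $\mathcal U_f\not\subset\mathcal U_e$, the margin on $\mathcal U_e$ is uniform. Otherwise Lemma 1(a) and (b) show that one of $h_e,i_e$ lies outside $\mathcal U_f$, and that coordinate is independent of all others. In both cases the conditional copula at $e$ is the product copula. Since the simplifying assumption fails, it fails at $f$. ∎

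### A.3. Proof of Proposition 1

Write $\Phi^{-1}(U_a)=\langle\sigma_a,Y\rangle$, where $\Phi$ is the standard normal cdf, $\sigma_1,\dots,\sigma_d$ is a basis of $\mathbb R^d$, and $Y$ is standard normal under $Q$. Let $V_A$ be the span of $\{\sigma_a:a\in A\}$, and let $R_e$ be the orthogonal complement of $V_{D_e}$ in $V_{\mathcal U_e}$. Then $\dim R_e=2$. The pair $W_e$ is a function of two regression residuals, hence of the projection $Y_{R_e}$ of $Y$ onto $R_e$.

Let $|S|<m$, and let $M$ be the orthogonal complement of $\sum_{e\in S}R_e$. Then $\dim M\ge d-2(m-1)\ge3$. For every $e\in\mathcal E_1$ we can therefore choose a nonzero $v_e\in M\cap R_e^\perp$. Take a nonzero $\phi\in C_c^\infty(M)$ and put
$$
\psi=\Big(\prod_{e\in\mathcal E_1}\partial_{v_e}\Big)\phi,\qquad L=1+\varepsilon\,\frac{\psi(Y_M)}{\varphi_M(Y_M)},
$$
where $\varphi_M$ is the standard normal density on $M$. Taking Fourier transforms shows that $\psi\ne0$. For small $\varepsilon>0$ we have $L>0$.

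In the coordinates $y$, the signed measure $(L-1)Q$ has density $\varepsilon\psi(y_M)\varphi_{M^\perp}(y_{M^\perp})$. This integrates to zero along each line with direction $v_e$, and $w_e$ is constant along such lines. Hence $P=LQ$ is a probability measure satisfying (2.3). It is thus a copula with PVC $Q$, and $P\ne Q$.

For $e\in S$, the space $R_e$ is orthogonal to $M+V_{D_e}$. So $Y_{R_e}$ is independent of $(L,U_{D_e})$ under $Q$. This gives $L_{\mathcal U_e}=L_{D_e}$, and $H_e$ holds by Lemma 2. ∎

### A.4. Proof of Theorem 3

Put $h=h_{e_1}$, $D=D_{e_1}$ and $s=d-2$. Since $[d]\setminus\{h\}\in\mathcal A$, Lemma 1(a) shows that $h$ is a conditioned variable of every edge whose complete union contains it. Start from $D\cup\{h\}$ and repeatedly remove the other conditioned variable. This yields an ordering $a_1,\dots,a_s$ of $D$ and edges $f_1,\dots,f_s$, where $f_k$ has conditioned pair $\{h,a_k\}$ and conditioning set $\{a_1,\dots,a_{k-1}\}$.

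Let the first argument of $c_{f_k}$ correspond to $h$. Define
$$
\gamma_k(x|y)=\int_0^xc_{f_k}(t,y)\,dt,\qquad G_1(x)=x,\qquad
G_k(x;y_{2:k})=\gamma_k\big(G_{k-1}(x;y_{2:k-1})\,\big|\,y_k\big).
$$
Put $Y_k=W_{f_k}^{a_k}$. Under $Q$, the vector $Y=(Y_1,\dots,Y_s)$ is the Rosenblatt transform of $U_D$. It is uniform on $[0,1]^s$, it determines $U_D$, and $Y_1=U_{a_1}$. By Definition 2,
$$
Q(U_h\le x\mid U_D)=G_s\big(\gamma_1(x|Y_1);Y_{2:s}\big).\tag{A.5}
$$

**Lemma 3.** *There is a dense $G_\delta$ set $\mathcal G\subset(\mathcal C^\nu)^{\mathcal E_1}$ on which the following holds for $k=2,\dots,s$. The closed linear span of $\{G_k(x;\cdot):x\in[0,1]\}$ in $C([0,1]^{k-1})$ contains every function*
$$
t_2(y_2)\cdots t_{k-1}(y_{k-1})\,\psi(y_k)\tag{A.6}
$$
*with continuous factors and $\int_0^1\psi=0$.*

*Proof.* The space $(\mathcal C^\nu)^{\mathcal E_1}$ is relatively open in a closed subset of a Fréchet space, so Baire's theorem applies.

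Choose a countable family of continuous functions $t:[0,1]\to[0,1]$, each supported in an interval of length at most $1/4$, whose span is dense in $C[0,1]$. Hat functions will do. Also choose a countable family of mean-zero polynomials $\psi$ that is dense among the continuous mean-zero functions. It is enough to treat factors from these families.

Fix $k$, one such product (A.6) and a rational $\eta>0$. Let $O$ be the set of tuples for which some finite linear combination of the $G_k(x;\cdot)$ is at uniform distance less than $\eta$ from the product. The set $O$ is open, because each $G_k(x;\cdot)$ depends continuously on the tuple. We show that it is dense. The intersection $\mathcal G$ of these countably many sets then has the required property.

Polynomial densities are dense in $\mathcal C^\nu$. To see this, approximate by polynomials and apply the continuous map
$$
c\mapsto c-\textstyle\int c\,dx-\int c\,dy+\iint c+1,
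$$
which produces uniform margins and fixes copula densities. So start from a polynomial tuple, and let $N$ exceed the degree in $x$ of every $\gamma_j$.

For $2\le j<k$ put $n_j=N^{k-j}$. Choose a continuous $\rho_j:[0,1]\to[0,1]$ with $\rho_jt_j=0$ and $\int\rho_j\ge1/2$. Then $\lambda_j=\int t_j^{1/n_j}/\int\rho_j\le1/2$. The function $t_j^{1/n_j}-\lambda_j\rho_j$ has mean zero, and its $n_j$-th power differs from $t_j$ by at most $2^{-N}$. Uniform approximation gives a mean-zero polynomial $\psi_j$ with
$$
\|\psi_j^{n_j}-t_j\|_\infty\le2^{1-N}.\tag{A.7}
$$
Put $\psi_k=\psi$. For $2\le j\le k$, replace $c_{f_j}$ by
$$
c_{f_j}(x,y)+\varepsilon\,(Nx^{N-1}-1)\,\psi_j(y).
$$
For small $\varepsilon>0$ these are positive copula densities. They converge to the original ones in $C^\nu$ as $\varepsilon\to0$.

Now $\gamma_j(\cdot|y)$ is a polynomial of degree at most $N$, and its coefficient of $x^N$ is $\varepsilon\psi_j(y)$. Hence $G_k$ has degree at most $N^{k-1}$ in $x$, and its coefficient of $x^{N^{k-1}}$ is
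$$
\prod_{j=2}^k\big(\varepsilon\psi_j(y_j)\big)^{N^{k-j}}.
$$
By Lagrange interpolation, this coefficient is a finite linear combination of the functions $G_k(x;\cdot)$. Dividing by a power of $\varepsilon$ shows that their span contains $\psi(y_k)\prod_{2\le j<k}\psi_j(y_j)^{n_j}$. By (A.7), this is within $\eta$ of (A.6) for large $N$. Choosing first $N$ and then $\varepsilon$ proves that $O$ is dense. ∎

*The edge $e_1$ suffices.* Let the tuple of $Q$ lie in $\mathcal G$, and let $P$ have PVC $Q$ and satisfy $H_{e_1}$. By Lemma 2, $L=L_D=1+g(Y)$ with $g\in L^1([0,1]^s)$.

The edge $f_1$ is in the first tree, so $(U_h,Y_1)$ has the same law under $P$ and $Q$. By (A.5), for almost every $y_1$,
$$
\int G_s\big(\gamma_1(x|y_1);y_{2:s}\big)\,g(y)\,dy_{2:s}=0
$$
for all rational $x$, and by continuity for all $x\in[0,1]$. Fix such a $y_1$ with $g(y_1,\cdot)$ integrable. Since $\gamma_1(\cdot|y_1)$ maps onto $[0,1]$,
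$$
\int G_s(x;y_{2:s})\,g(y)\,dy_{2:s}=0\qquad\text{for all }x\in[0,1].\tag{A.8}
$$
If $s\ge2$, Lemma 3 shows that $g(y_1,\cdot)$ annihilates all functions (A.6). Hence $g-\int g\,dy_s$ annihilates all products of continuous univariate functions of $y_2,\dots,y_s$, and it vanishes almost everywhere. Thus $g$ does not depend on $y_s$.

Because $\int_0^1\gamma_s(z|y)\,dy=z$, integrating over $y_s$ turns (A.8) into the same equation with $s-1$ in place of $s$. Repeating the argument, we find that $g$ depends only on $y_1$ and that $xg(y_1)=0$ for all $x$. So $g=0$ and $P=Q$.

*The edge $e_1$ is needed.* Put $i=i_{e_1}$ and $W=W_{e_1}$, and choose $a\in D$. For small $\varepsilon>0$, the function
$$
L=1+\varepsilon\,\frac{(1-2W^h)(1-2W^i)(1-2U_a)}{c_{e_1}(W)}
$$
is positive. By (2.2), its conditional expectation under $Q$ equals one given $W$, given $(W^h,U_D)$, and given $(W^i,U_D)$. The last two vectors are equivalent to $(U_h,U_D)$ and $(U_i,U_D)$.

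By Lemma 1, every edge $e\ne e_1$ has a complete union that omits $h$ or $i$, so $L_{\mathcal U_e}=L_{D_e}=1$. By (2.3) and Lemma 2, the copula $P=LQ\ne Q$ has PVC $Q$ and satisfies every $H_e$ with $e\ne e_1$. ∎

### A.5. Proof of Theorem 4

*Proof of (i).* Put $\Delta_A=\mathbb E_Q|L-L_A|$. Conditional expectations are $L^1$ contractions, so $\Delta_A\le2\,\mathbb E_Q|L-g|$ for every function $g$ of $u_A$. The same holds for $\Pi_A$ and the Lebesgue norm $\|\cdot\|_1$. Therefore
$$
\Delta_{A\cap B}\le2\kappa\|L-\Pi_A\Pi_BL\|_1
\le2\kappa\big(\|L-\Pi_AL\|_1+\|L-\Pi_BL\|_1\big)
\le4\kappa^2(\Delta_A+\Delta_B).
$$
Along the chain (A.3), Lemma 2 gives
$$
\Delta_{D_{b_j}}\le\Delta_{\mathcal U_{b_j}}+2\beta_{b_j}\le2\Delta_{A_j}+2\beta_{b_j}.
$$
Hence $\Delta_{A_{j+1}}\le4\kappa^2(3\Delta_{A_j}+2\beta_{b_j})$. The chain has at most $d$ steps. It starts at $\Delta_{A_0}=0$ and ends at $\mathbb E_Q|L-1|=2\,\mathrm{TV}(P,Q)$. This proves (i).

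*Proof of (ii).* Let $f\in\mathcal E_2$ be covered by no edge of $S$, and put $A=\mathcal U_f$. All expectations below are under $Q$.

*Step 1: an almost invisible function of $u_A$.* Consider the finitely many $\sigma$-fields $\sigma(U_B)$ with $B\in\mathcal A$, $A\not\subset B$, and $\sigma(W_e)$ with $A\subset\mathcal U_e$. Given any one of them, say $\mathcal F$, some $U_a$ with $a\in A$ has an atomless conditional law. In the first case take $a\in A\setminus B$. In the second take $a\in A\cap D_e$, which exists because $|A|\ge3$, and use (2.2).

Partition $[0,1]^A$ into cubes $\Lambda$ of side $1/N$. Let $g$ be the function of $u_A$ that takes independent fair signs on these cubes. The average of $\mathbb E(\mathbb E[g|\mathcal F])^2$ over the signs is
$$
\mathbb E\sum_\Lambda Q(U_A\in\Lambda\mid\mathcal F)^2\le\mathbb E\max_\Lambda Q(U_A\in\Lambda\mid\mathcal F).
$$
This tends to zero by dominated convergence. Summing over the $\sigma$-fields, we can choose deterministic functions $g_N$ of $u_A$ with $|g_N|=1$ such that, in $L^1(Q)$,
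$$
\mathbb E[g_N|U_B]\to0\quad(B\in\mathcal A,\ A\not\subset B),\qquad
\mathbb E[g_N|W_e]\to0\quad(e\in\mathcal E_1).\tag{A.9}
$$
For edges with $A\not\subset\mathcal U_e$, the second limit follows from the first.

*Step 2: exact preservation of the PVC.* We modify $g_N$ in finitely many steps and denote the current function by $g$. First subtract its mean. Then subtract $\sum_{a\in[d]}\mathbb E[g|U_a]/q$. After this, $\mathbb E[g|U_a]=0$ for every $a$.

Next go through the edges, tree by tree. At the edge $e$, write $r(W_e)=\mathbb E[g|W_e]$ and replace $g$ by
$$
g-r(W_e)\,q_{\mathcal U_e}/q,\tag{A.10}
$$
where $q_{\mathcal U_e}$ is the marginal density. The subtracted term has conditional expectation $r(W_e)$ given $U_{\mathcal U_e}$. So the new function satisfies $\mathbb E[g|W_e]=0$.

We check that the earlier constraints are kept. Each component $W_e^l$ is a coordinate of $U$ or a function of $W_{e'}$ for an earlier edge $e'$. Hence $\mathbb E[r(W_e)|W_e^l]=0$. Since $(U_l,U_{D_e})$ and $(W_e^l,U_{D_e})$ determine each other, (2.2) gives $\mathbb E[r(W_e)|U_l,U_{D_e}]=0$ for $l=h_e,i_e$. Thus $r(w_e)q_{\mathcal U_e}$ integrates to zero in $u_{h_e}$ and also in $u_{i_e}$. By Lemma 1, each singleton and the complete union of each earlier edge omit one of these variables. So (A.10) does not change the corresponding margins of $gq$.

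Since $q_{\mathcal U_e}/q\le\kappa^2$, the final function $\tilde g_N$ is bounded by a constant $M=M(d,\kappa)$. The initial corrections tend to zero in $L^1(Q)$ by (A.9). The correction (A.10) has $L^1(Q)$ norm
$$
\mathbb E|r(W_e)|\le\mathbb E\big|\mathbb E[g_N|W_e]\big|+\mathbb E|g-g_N|.
$$
By induction over the steps, $\mathbb E|\tilde g_N-g_N|\to0$.

*Step 3: conclusion.* Put $P_N=(1+\tilde g_N/(2M))\,Q$. This is a copula with a positive density, and its PVC is $Q$ by (2.3). Moreover, $\mathrm{TV}(P_N,Q)\to1/(4M)$.

Let $e\in S$. If $A\subset D_e$, the conditional expectations of $g_N$ given $U_{\mathcal U_e}$ and given $U_{D_e}$ both equal $g_N$. Otherwise $A\not\subset\mathcal U_e$, and both tend to zero by (A.9). In either case, (A.1) and $\mathbb E|\tilde g_N-g_N|\to0$ give $\beta_e(P_N)\to0$. ∎

### A.6. Proof of Proposition 2

*Proof of (i).* Fix $k\in J$ and put $p_{>k}=(p_l)_{l\in J,\,l>k}$. Since $\mathcal U_{e_l}\subset D_{e_k}$ for $l>k$, this vector is a function of $(X^j_{D_{e_k}})_{j\le n}$ and $(\xi_l)_{l>k}$.

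Suppose that the law of $(\hat Z_k,X_{D_{e_k}})$ is replaced by the product of its two margins. The law of $p_{>k}$ does not change. By exchangeability, $p_k$ becomes uniform and independent of $p_{>k}$. The data processing inequality gives
$$
\mathrm{KL}\big(\mathrm{Law}(p_k,p_{>k})\,\big\|\,\mathrm{Unif}[0,1]\otimes\mathrm{Law}(p_{>k})\big)\le n\hat I_k.
$$
By the chain rule, the left-hand sides add up over $k\in J$ to the divergence in (i). The bound on the rejection probability follows from Pinsker's inequality.

*Proof of (ii).* We may assume $F\ll\hat F$. Under $\hat F$, the block $\hat Z_k$ is independent of $X_{D_{e_k}}$ and has some law $\hat C_k$. Under $F$,
$$
\hat I_k\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\hat Z_k\mid X_{D_{e_k}})\,\big\|\,\hat C_k\big).
$$
By data processing, this is at most the expected divergence between the conditional laws of $(X_{h_{e_k}},X_{i_{e_k}})$ given $X_{D_{e_k}}$ under $F$ and $\hat F$. By the chain rule along the spine, these terms sum to at most $\mathrm{KL}(F\|\hat F)$.

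*Proof of (iii).* By Theorem 1, there are $k$, $z$ and $x$ such that the indicators of $\{Z_k\le z\}$ and $\{X_{D_{e_k}}\le x\}$ have a covariance of absolute value $\delta>0$. The margins of $Z_k$ are continuous, so the expected fraction of indices $j$ with $\mathbf 1\{\hat Z_k^j\le z\}\ne\mathbf 1\{Z_k^j\le z\}$ tends to zero. By the law of large numbers, $\Theta_k\ge\delta/2$ with probability tending to one.

Given the data, the supremum in $\Theta_k^\pi$ ranges over at most $(n+1)^d$ pairs of index sets. For each pair, the joint count is hypergeometric under a uniform permutation. It deviates from its mean by at least $nt$ with probability at most $2e^{-2nt^2}$ (Hoeffding, 1963). Thus
$$
p_k\le2(n+1)^d\exp(-2n\Theta_k^2),
$$
which tends to zero in probability. ∎
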